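# The Multi-fidelity Multi-armed Bandit with Random Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-fidelity bandit of Kandasamy et al., a play at fidelity $m$ costs $\lambda_m$ and has bias at most $\zeta_m$. Their analysis treats closely spaced fidelities as redundant, while their simulations draw the biases uniformly from $[-\zeta_m,\zeta_m]$. We determine how far the regret can be lowered when the biases are drawn independently in this way. With $K$ arms and capital $\Lambda$, the minimax regret is within universal constants of $\min\{\Lambda,\min_m(\Lambda\bar\zeta_m+\sqrt{K\lambda_m\Lambda})\}$, where $1/\bar\zeta_m=1/\zeta_1+\dots+1/\zeta_m$. This can be polynomially smaller than the regret of MF-UCB under every choice of its thresholds. One strategy attains this rate and is also minimax optimal for worst-case biases. For bias densities proportional to $(1-|b|)^{\beta-1}$, we prove that the two guarantees are compatible on all problems if and only if $\beta<2$. We also determine the minimax regret for every log-concave bias law, up to logarithmic factors.

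## 1 Introduction

The multi-armed bandit is the standard model for choosing among experiments while paying for the poor choices. Kandasamy, Dasarathy, Schneider and Póczos [1] extended it to experiments that have cheap, biased approximations, called fidelities. An advertiser, for instance, can try an ad on a restricted audience before showing it to everyone. Their algorithm, MF-UCB, takes each arm up a ladder of fidelities and abandons poor arms on the lower rungs.

The regret bound in [1] is stated under a condition that makes the bias bounds decay geometrically. The reason given is that a fidelity adds little if it resembles its predecessor in cost and in bias bound. This is true when the two share a bias. But two audiences of the same size can err in different directions, and the simulations in [1] generate the biases at random.

Suppose, then, that the biases are independent and uniform. Each fidelity confines the true mean to an interval, and the first $m$ intervals intersect in one of length about
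$$\bar\zeta_m=(1/\zeta_1+\dots+1/\zeta_m)^{-1}.$$
Locating all these intervals from noisy plays would be expensive. We show that the ladder nevertheless acts as a *single* fidelity with cost $\lambda_m$ and bias $\bar\zeta_m$, and that no strategy can get more from it. Our contributions are as follows.

1. An **algorithm** and a matching **lower bound** give the minimax regret under uniform biases, up to universal constants, for every ladder, number of arms and capital. The same algorithm is minimax optimal for worst-case biases.
2. A **separation from MF-UCB** exhibits a ladder with optimal regret $\Theta(\Lambda^{5/8})$. MF-UCB incurs $\tilde\Omega(\Lambda^{2/3})$ on it, however it is tuned. Thinning the ladder to meet the condition of [1] forces $\Omega(\Lambda^{3/4})$.
3. A **sharp threshold** shows when optimality for random biases is compatible with optimality in the worst case.
4. A **characterisation for all log-concave laws**, up to logarithms, replaces $\bar\zeta_m$ by a Hellinger modulus.

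### Related Work

Later work on the model of [1] treats best arm identification and another notion of regret [2, 3], unknown cost-to-bias functions in optimisation [4], and proxies that improve with use [5]. These papers control the bias by deterministic bounds. We know of no earlier minimax analysis with random biases.

The closest statistical results concern one infinite reservoir of identically distributed arms. Carpentier and Valko [6] find an arm within $O(n^{-1/2})$ of the reservoir's endpoint in $n$ plays when its tail exponent is $\beta<2$. Our Lemma 7 is a version of their result for finitely many, differently scaled sources. Wang et al. [7] show that estimating the endpoint takes about $\epsilon^{-\max(\beta,2)}$ plays, that estimating the mean takes $\epsilon^{-2}$, and that adaptivity helps for the endpoint. Theorems 5 and 6 grow from these phenomena. Neither paper has unequal costs, regret across several reservoirs, or a worst-case guarantee to preserve.

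The Hellinger modulus is due to Donoho and Liu [8]. Its attainability from direct observations in log-concave location models is studied in [9, 10]. In our problem each observation must itself be estimated from paid, noisy plays. Like [9], we use the idea that one threshold retains most of a Hellinger distance [11]. We also borrow successive halving [12] and a bonus inversely proportional to the sample size [13].

## 2 The $K$-armed Multi-fidelity Bandit with Random Biases

There are $K\ge2$ arms with unknown means $\mu_k\in[0,1]$. The known *ladder* consists of costs $0<\lambda_1\le\dots\le\lambda_M$ and bias bounds $1\ge\zeta_1\ge\dots\ge\zeta_{M-1}>\zeta_M=0$. Playing arm $k$ at fidelity $m$ costs $\lambda_m$ and returns a fresh sample from
$$\mathcal N(\mu_k+\zeta_mb_{k,m},\,1).$$
The numbers $b_{k,m}\in[-1,1]$ are unknown and remain fixed during the game. A strategy knows the capital $\Lambda$ and may not exceed it.

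**Regret:** Let $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$, and let $\Lambda_k$ be the capital spent on arm $k$. The regret of [1] is
$$R=\Lambda\mu_\star-\sum_k\Lambda_k\mu_k\in[0,\Lambda].$$
For a given strategy, $R_{\rm wc}$ is the supremum of $\mathbb ER$ over means and biases. For a law $F$ on $[-1,1]$, $R_F$ is the supremum over means of $\mathbb ER$ when the $b_{k,m}$ are drawn independently from $F$. The infima over strategies are $R^*_{\rm wc}$ and $R^*_F$.

**Assumption 1 (edge exponent $\beta$).** For some $\kappa\ge1$, both signs and all $x\in[0,1]$, a draw $b\sim F$ satisfies
$$\kappa^{-1}x^\beta\le\mathbb P(1\pm b\le2x)\le\kappa x^\beta .$$

This holds for the law $F_\beta$ with density $\frac\beta2(1-|b|)^{\beta-1}$. The law $F_1$ is uniform and $F_2$ is triangular.

**Notation:** For a sequence $z=(z_m)$, put
$$\mathcal R(z)=\min\Big\{\Lambda,\ \min_m\big(\Lambda z_m+\sqrt{K\lambda_m\Lambda}\big)\Big\}.$$
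Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Let $h_\ell(t)$ be $H^2$ between the laws of $\zeta_\ell b$ and $\zeta_\ell b+t$, where $b\sim F$. Define
$$\bar\zeta_m=\Big(\sum_{\ell\le m}\zeta_\ell^{-\beta}\Big)^{-1/\beta},\qquad \omega_m=\sup\Big\{\epsilon\ge0:\sum_{\ell\le m}h_\ell(t)\le\tfrac1{32}\ \text{ for all }t\in[0,\epsilon]\Big\},$$
so that $\bar\zeta_M=\omega_M=0$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend at most on $\beta$ and $\kappa$.

For Gaussian rewards, the decay condition of [1] reads
$$\sum_{\ell\le m}\zeta_\ell^{-2}\le\zeta_{m+1}^{-2}\qquad(m<M).\tag{1}$$
We do not assume it.

## 3 The Multi-Fidelity Edge (MF-Edge) Algorithm

Fix $\beta\in(0,2)$ and set $\rho=2^{1/2+1/\beta}$, so that $2<\rho<4^{1/\beta}$. Given an arm $k$ and a sign $\sigma$, the *score* of an outcome $X$ at fidelity $\ell$ is $\sigma X+\zeta_\ell$. Its mean is $\sigma\mu_k+s_\ell$, where
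$$s_\ell=\zeta_\ell(1+\sigma b_{k,\ell})\ge0$$
is the *slack*. A fidelity with small slack has a bias near the edge of its range, so that bias is nearly known. The following procedure searches for such a fidelity.

> **Procedure Edge$(k,m,n,\sigma)$**
>
> 1. Put $\delta=n^{-1/2}$. If $\zeta_m\le\delta$, let $S=\{m\}$. Otherwise let $S=\{1,\dots,q\}$, where $q\le m$ is the first index with $\sum_{\ell\le q}(\delta/\zeta_\ell)^\beta\ge1$, or $q=m$ if there is none.
> 2. For $i=\lceil\log_2|S|\rceil$ down to $1$, play each surviving fidelity $\lceil n\rho^{-i}\rceil$ times. Retain the $2^{i-1}$ with the lowest average scores in this round.
> 3. Play the last survivor $\hat\ell$ another $n$ times. Return $\sigma$ times the average of these $n$ scores.

Whatever the biases, the output equals $\mu_k+\sigma s_{\hat\ell}+\xi$ with $\xi\sim\mathcal N(0,1/n)$.

Let $m_r$ and $m_w$ attain the minima in
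$$\epsilon_r=\min_m\big(\bar\zeta_m+\sqrt{K\lambda_m/\Lambda}\big)\ \le\ \epsilon_w=\min_m\big(\zeta_m+\sqrt{K\lambda_m/\Lambda}\big),$$
and put $u_j=2^jK\lambda_{m_r}/\Lambda$. *Stage $j$* of arm $k$ uses fresh plays to compute three estimates:

- $Y^+_{k,j}$ and $Y^-_{k,j}$, the outputs of Edge$(k,m_r,2^j,\pm1)$;
- $W_{k,j}$, the average of $\lfloor2^j\lambda_{m_r}/\lambda_{m_w}\rfloor$ plays at fidelity $m_w$, an empty average being $0$.

It then sets the index of the arm to
$$\mathcal B_{k,j}=\max\Big\{Y^-_{k,j}+\frac{\epsilon_r}{u_j},\ \ \min\Big(Y^+_{k,j}+\frac{\epsilon_r}{u_j},\,W_{k,j}+\frac{\epsilon_w}{u_j}\Big)-2\epsilon_w\Big\}.\tag{2}$$

> **Algorithm MF-Edge**
>
> 1. Run stage $0$ of every arm.
> 2. Repeatedly run the next stage of the arm with the highest current index.
>
> If a play is ever unaffordable, play the current arm at fidelity $1$ for as long as possible, and stop.

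**Choice of index:** The first entry in (2) is pessimistic about bias and optimistic about noise. Bias therefore never inflates it, and only the best arm needs a small slack. This avoids a union bound over the arms. The second entry protects a best arm whose slacks are all large. Under random biases, $Y^+$ usually keeps the second entry too low to prompt expensive plays.

## 4 Analysis

### 4.1 Regret Bounds

**Theorem 1 (regret of MF-Edge).** *Let $\beta\in(0,2)$. For every ladder, $K$ and $\Lambda$, and every $F$ satisfying Assumption 1, MF-Edge satisfies both*
$$R_F\lesssim\mathcal R(\bar\zeta)\qquad\text{and}\qquad R_{\rm wc}\lesssim\mathcal R(\zeta).$$

MF-Edge uses $\beta$ but not $F$, and the biases need not have mean zero. If the law is known, the edge condition can be exchanged for log-concavity.

**Theorem 2 (log-concave biases).** *There is a universal constant $C$ such that, for every $F$ with a log-concave density on $[-1,1]$ and every ladder, $K$ and $\Lambda$,*
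$$R_F^*\le C\log^4(2+\Lambda/\lambda_1)\,\mathcal R(\omega).$$

### 4.2 Lower Bounds

**Theorem 3 (minimax lower bound).** *For every law $F$ and every ladder, $K$ and $\Lambda$,*
$$R_F^*\ge\mathcal R(\omega)/64\qquad\text{and}\qquad R^*_{\rm wc}\ge\mathcal R(\zeta)/64 .$$

Thus Theorem 2 is tight up to its logarithmic factor, and $R^*_{\rm wc}\asymp\mathcal R(\zeta)$. The latter is the expected worst-case rate and serves as our benchmark.

**Corollary 4.** *Let $\beta\in(0,2)$. Then $R^*_{F_\beta}\asymp\mathcal R(\bar\zeta)$. Any strategy confined to a fixed sub-ladder satisfying (1) has $R_{F_\beta}\gtrsim\mathcal R(\zeta)$.*

So imposing (1) gives up the whole benefit of random biases, up to a constant factor. Running MF-UCB on the full ladder does not give the optimal rate either. Call a strategy *$A$-scheduled* if there are deterministic integers $n_m$ with $\sum_m\lambda_mn_m\le A\Lambda$ such that no arm is ever played more than $n_m$ times at fidelity $m$. Within these caps it may be fully adaptive.

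**Theorem 5 (scheduled strategies).** *Let $K=2$, $\Lambda\ge2$ and $M\ge\sqrt\Lambda$. Let $\lambda_m=m$ for all $m$ and $\zeta_m=m^{-1/2}$ for $m<M$. For $A\ge1$, every $A$-scheduled strategy has*
$$R_{F_1}\gtrsim\Lambda^{2/3}/\sqrt A.$$
*On this problem MF-UCB is $(2+\log_2\Lambda)$-scheduled, for any thresholds, any exploration parameter and any fixed sub-ladder.*

Finally, the restriction $\beta<2$ in Theorem 1 is necessary for every algorithm.

**Theorem 6 (incompatibility).** *Let $\beta\ge2$. There are two-armed problems with arbitrarily large $\Lambda$ on which every strategy, even one that knows $F_\beta$, satisfies*
$$\max\Big\{\frac{R_{\rm wc}}{R^*_{\rm wc}},\frac{R_{F_\beta}}{R^*_{F_\beta}}\Big\}\gtrsim\begin{cases}(\log\Lambda)^{1/4},&\beta=2,\\ \Lambda^{(\beta-2)/(6\beta-4)},&\beta>2.\end{cases}$$

## 5 Proof Sketches

Complete proofs are in Appendices A and B.

### 5.1 Theorems 1 and 2

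Among the fidelities examined by Edge, about $x^\beta$ have slack below $x/\sqrt n$. Rejecting one with slack near $x/\sqrt n$ takes about $n/x^2$ plays. The sum of $nx^{\beta-2}$ over dyadic $x\ge1$ is $O(n)$ when $\beta<2$, so the search costs only a constant factor. The bonus in (2) converts the resulting error bounds into regret bounds.

For a general log-concave law, we ask of each fidelity only whether its mean exceeds a threshold, and stop sampling once a negative answer is clear. Up to logarithms, the answer carries information $h_\ell(\epsilon)$ about a shift $\epsilon$ and costs $h_\ell(\epsilon)/\epsilon^2$ plays on average. This is the rate at which an unbiased source supplies information.

### 5.2 Theorems 3, 5 and 6

For Theorem 3 we shift one arm. The cheap fidelities cannot reveal the shift even without noise, and the expensive ones cannot be played often enough. Theorem 5 bounds the Fisher information in all the samples that a schedule permits.

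For Theorem 6 we raise an arm's true mean and move only those fidelity means that the bias bounds force us to move. A strategy with a worst-case guarantee must find one of these fidelities or pay for the highest one. When $\beta\ge2$, the search costs more than averaging by an unbounded factor.

## 6 A Synthetic Problem

Consider the ladder of Theorem 5 with uniform biases. Here $\bar\zeta_m\asymp m^{-3/2}$ for $m<M$. The minimum in $\mathcal R(\zeta)$ is attained in order at $m\asymp\Lambda^{1/2}$, and that in $\mathcal R(\bar\zeta)$ at $m\asymp\Lambda^{1/4}$. Section 4 gives the following rates.

| Biases | Strategy | Regret |
|---|---|---|
| worst case | optimal, attained by MF-Edge | $\Theta(\Lambda^{3/4})$ |
| uniform | any, on a fixed sub-ladder satisfying (1) | $\Omega(\Lambda^{3/4})$ |
| uniform | MF-UCB with any tuning | $\Omega(\Lambda^{2/3}/\sqrt{\log\Lambda})$ |
| uniform | optimal, attained by MF-Edge | $\Theta(\Lambda^{5/8})$ |

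## 7 Conclusion

Fidelities that are redundant in the worst case can change the regret exponent when their biases are independent. For uniform biases the gain is given by a harmonic sum, and it comes at only a constant-factor cost to the worst-case guarantee. For $F_\beta$ with $\beta\ge2$, one of the two guarantees must sometimes be weakened.

The gain needs many fidelities with independent biases, and our upper bounds assume that the capital is known. We have not determined whether any logarithmic factor is necessary in Theorem 2.

## A Upper Bounds

### A.1 Two Lemmas

**Lemma 7.** *Edge$(k,m,n,\sigma)$ makes at most $Cn$ plays. Under Assumption 1, $Z=\min_{\ell\le m}s_\ell$ satisfies $\mathbb EZ\lesssim\bar\zeta_m$ and $\|s_{\hat\ell}-Z\|_4\lesssim n^{-1/2}$.*

*Proof.* For $\ell<M$ and all $y>0$, Assumption 1 gives
$$\mathbb P(s_\ell\le2y)\le\kappa(y/\zeta_\ell)^\beta,\qquad\mathbb P(s_\ell>2y)\le\exp\big(-(y/\zeta_\ell)^\beta/\kappa\big).\tag{3}$$
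Both bounds are trivial when $y>\zeta_\ell$. By independence, $\mathbb P(Z>2x\bar\zeta_m)\le e^{-x^\beta/\kappa}$ for $m<M$, while $Z=0$ for $m=M$. This bounds $\mathbb EZ$.

If $\zeta_m\le\delta$, there are $n$ plays and $s_{\hat\ell}\le2\delta$, so we are done. Otherwise each weight $(\delta/\zeta_\ell)^\beta$ lies in $[\delta^\beta,1)$. Put $z=(\sum_{\ell\in S}\zeta_\ell^{-\beta})^{-1/\beta}$. The total weight of $S$ is $(\delta/z)^\beta\le2$, so $|S|\le2n$. As $\rho>2$, the number of plays is at most $n+n\sum_i(2/\rho)^i+4|S|\le Cn$.

Let $s_{\min}=\min_{\ell\in S}s_\ell$. By (3),
$$\mathbb P(s_{\min}>2xz)\le e^{-x^\beta/\kappa}.$$
Either $z\le\delta$, or $S=\{1,\dots,m\}$ and $s_{\min}=Z$. In both cases $\|s_{\min}-Z\|_4\lesssim\delta$.

It remains to bound the loss from halving. Put $\tau_i=\delta\rho^{i/2}$, and let $\tau_iG_i$ be the largest absolute error of an average in round $i$. Given the biases and the past, $G_i$ is the largest absolute value of at most $2^i$ centred Gaussians of variance at most one. Hence $\|G_i\|_8\lesssim\sqrt i$.

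The slack of a fidelity retained in round $i$ exceeds that of any fidelity discarded in that round by at most $2\tau_iG_i$. Fix a minimiser of the slack in $S$, and let $E_i$ be the event that it is discarded in round $i$. On $E_i$,
$$s_{\hat\ell}-s_{\min}\le V_i:=2\sum_{j\le i}\tau_jG_j,\qquad\text{and}\qquad\|V_i\|_8\lesssim\delta\rho^{i/2}\sqrt i .$$

Since $\rho^{\beta/2}<2$, we can fix $\theta>1$ with $\gamma:=(\theta\sqrt\rho)^\beta<2$. Put $x=(\theta\sqrt\rho)^i$. On $E_i$ there are $2^{i-1}$ slacks no larger than $s_{\min}+2\tau_iG_i$, so one of the following occurs.

- $G_i>\theta^i$. This has probability at most $2^{i+1}e^{-\theta^{2i}/2}$.
- $s_{\min}>2xz$. This has probability at most $e^{-\gamma^i/\kappa}$.
- At least $2^{i-1}$ of the independent events $\{s_\ell\le2x(z+\delta)\}$, $\ell\in S$, occur. By (3) their probabilities sum to at most $C\gamma^i$. So this has probability at most $(eC\gamma^i/2^{i-1})^{2^{i-1}}$.

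All three bounds decay faster than any exponential in $i$. By the Cauchy–Schwarz inequality,
$$\mathbb E(s_{\hat\ell}-s_{\min})^4\le\sum_i\|V_i\|_8^4\,\mathbb P(E_i)^{1/2}\lesssim\delta^4.\qquad\square$$

**Lemma 8.** *Let $u_j=2^ju_0$, and let the random variables $\eta_j$ satisfy $\|\eta_j\|_4\lesssim\epsilon/\sqrt{u_j}$. Then, for all $x\ge\epsilon$,*
$$\mathbb E\sup_j\big(|\eta_j|-\epsilon/u_j\big)_+\lesssim\epsilon,\qquad\sum_ju_j\,\mathbb P\big(|\eta_j|+\epsilon/u_j>x\big)\lesssim\epsilon/x .$$

*Proof.* Bound the supremum by the sum. When $u_j\le1$, the inequality $(y-a)_+\le y^4/a^3$ bounds the $j$th expectation by $C\epsilon u_j$. When $u_j>1$, it is at most $C\epsilon/\sqrt{u_j}$. Both series are geometric.

For the second claim, put $v=2\epsilon/x\ge\epsilon^2/x^2$. The terms with $u_j\le v$ sum to at most $2v$. In the other terms the event forces $|\eta_j|>x/2$, which has probability at most $Cv^2/u_j^2$. These terms sum to at most $Cv$. $\square$

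### A.2 Proof of Theorem 1

Since $R\le\Lambda$, we may assume $\epsilon_r<1$. It suffices to prove $R_F\lesssim\Lambda\epsilon_r$ and $R_{\rm wc}\lesssim\Lambda\epsilon_w$. Draw the noise of all stages in advance, so that every $\mathcal B_{k,j}$ is defined whether or not its stage is run. Fix an optimal arm $k_\star$ and put
$$D=\sup_j(\mu_\star-\mathcal B_{k_\star,j})_+,\qquad N_k(x)=\sum_ju_j\mathbf 1\{\mathcal B_{k,j}>\mu_k+x\}.$$

Stage $j$ costs at most $Cu_j\Lambda/K$. This includes any final plays at fidelity $1$, which together cost less than the play they replace. The unused capital is below $\lambda_1$.

If $\Delta_k>2D$, then stage $j+1$ of arm $k$ starts only when $\mathcal B_{k,j}\ge\mu_\star-D>\mu_k+\Delta_k/2$. Hence, for any $\epsilon\ge\epsilon_r$,
$$R\le\lambda_1+2\Lambda(D+\epsilon)+\frac{C\Lambda}K\sum_{k:\Delta_k>2\epsilon}\Delta_k\big(u_0+N_k(\Delta_k/2)\big).$$
We have $\lambda_1/\Lambda\le u_0\le\epsilon_r^2\le\epsilon$. So $\mathbb ER\lesssim\Lambda\epsilon$ will follow from
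$$\mathbb ED\lesssim\epsilon\qquad\text{and}\qquad\mathbb EN_k(x)\lesssim\epsilon/x\quad(x\ge\epsilon).\tag{4}$$

Drop the arm from the notation and write
$$Y_j^\pm=\mu\pm s_j^\pm+\xi_j^\pm,\qquad W_j=\mu+\zeta_{m_w}b_{m_w}+\xi_j^W,$$
where $s_j^\pm\ge0$ are the selected slacks. For any fixed biases,
$$\|\xi_j^\pm\|_4\le2\epsilon_r/\sqrt{u_j},\qquad\|\xi_j^W\|_4\le2\epsilon_w/\sqrt{u_j}.$$
The second bound also holds for an empty average, since then $u_j<\epsilon_w^2$ and $|\xi_j^W|\le2$.

As $\zeta_{m_w}\le\epsilon_w$, the event $\mathcal B_j>\mu+x$ implies either (I), or both (II) and (III):
$$\text{(I)}\ \ |\xi_j^-|+\frac{\epsilon_r}{u_j}>x,\qquad\text{(II)}\ \ |\xi_j^W|+\frac{\epsilon_w}{u_j}>x+\epsilon_w,\qquad\text{(III)}\ \ s_j^++\xi_j^++\frac{\epsilon_r}{u_j}>x+2\epsilon_w .$$

*Worst-case biases.* The second entry in (2) gives
$$D\le3\epsilon_w+\sup_j(|\xi_j^+|-\epsilon_r/u_j)_++\sup_j(|\xi_j^W|-\epsilon_w/u_j)_+ .$$
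Apply Lemma 8 to these two suprema, and to (I) and (II). This yields (4) with $\epsilon=\epsilon_w$.

*Random biases.* For each sign, let $Z^\pm$ be the least slack among the fidelities $\ell\le m_r$. It does not depend on $j$. Put $\eta_j^\pm=Y_j^\pm-\mu\mp Z^\pm$. Lemma 7 gives $\mathbb EZ^\pm\lesssim\epsilon_r$ and $\|\eta_j^\pm\|_4\lesssim\epsilon_r/\sqrt{u_j}$. The first entry in (2) gives
$$D\le Z^-+\sup_j(|\eta_j^-|-\epsilon_r/u_j)_+,$$
so $\mathbb ED\lesssim\epsilon_r$ by Lemma 8.

For $x\ge\epsilon_r$, Lemma 8 bounds three contributions to $\mathbb EN_k(x)$.

- Event (I) contributes at most $C\epsilon_r/x$.
- On $\{Z^+\le2\epsilon_w\}$, event (III) implies $|\eta_j^+|+\epsilon_r/u_j>x$. This contributes at most $C\epsilon_r/x$.
- The event $\{Z^+>2\epsilon_w\}$ depends only on the biases and has probability at most $C\epsilon_r/\epsilon_w$. Given the biases, (II) contributes at most $C\epsilon_w/(x+\epsilon_w)$. The product is at most $C\epsilon_r/x$.

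This proves (4) with $\epsilon=\epsilon_r$. $\square$

### A.3 Proof of Theorem 2

Constants in this subsection are universal. We use three standard facts, all found in [14, Section 5]. Marginals of log-concave functions are log-concave (Prékopa's theorem). A log-concave density on $\mathbb R$ with standard deviation $\tau$ is bounded by $1/\tau$. Such a density puts mass at most $e^{1-x}$ further than $x\tau$ from its mean.

**Lemma 9.** *Let $B$ have a log-concave density supported in $[-1,1]$. Let $0<\epsilon\le1$, and let $h$ be $H^2$ between the laws of $B$ and $B+\epsilon$. Then $h\ge\epsilon^2/9$. Moreover, there are a sign $\sigma$, a point $q\in[-1,1]$ and a scale $r\in[\epsilon,1]$ such that $T(x)=\mathbb P(\sigma B>x)$ and $p=T(q)$ satisfy*
$$T(q+2r)\le\frac p2,\qquad\frac{p\epsilon^2}{r^2}\ge\frac h{3\log(2/h)},\qquad T(q-d)\le2p+\frac{16hd^2}{\epsilon^2}\quad(d\ge\epsilon).$$

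*Proof.* Shifting $\lceil2/\epsilon\rceil\le3/\epsilon$ times by $\epsilon$ gives a law singular to the original. The triangle inequality for $H$ yields $h\ge\epsilon^2/9$.

For either sign and every $x$, we have $\sqrt{T(x-\epsilon)}\le\sqrt{T(x)}+\sqrt{2h}$. Iterating $\lceil d/\epsilon\rceil\le2d/\epsilon$ times and squaring proves the last inequality, for any $q$.

Let $f$ be the density of $\sigma B$, so that $2h=\int(\sqrt{f(x)}-\sqrt{f(x+\epsilon)})^2dx$. Changing $\sigma$ exchanges the contributions of the sets $\{f(x)>f(x+\epsilon)\}$ and $\{f(x)<f(x+\epsilon)\}$. Choose $\sigma$ so that the first contributes at least $h$.

On the support put $y(x)=(1-f(x+\epsilon)/f(x))_+$, which is nondecreasing by log-concavity. Writing $y=y(\sigma B)$ and splitting the integral below at $\sqrt{h/2}$,
$$h\le\mathbb Ey^2=\int_0^12t\,\mathbb P(y>t)\,dt\le\frac h2+\log(2/h)\sup_{0<t<1}t^2\,\mathbb P(y>t).$$
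Pick $t$ with $t^2\mathbb P(y>t)\ge h/(3\log(2/h))$. Up to a null set, $\{y>t\}=\{\sigma B>q\}$ for some $q$ in the closed support. For $x>q$ we have $f(x+\epsilon)\le(1-t)f(x)$. Hence
$$T(q+2\epsilon/t)\le(1-t)^{\lceil1/t\rceil}p\le p/2.$$
Also $T(q+2)=0$. So $r=\min(1,\epsilon/t)$ satisfies the first two inequalities. $\square$

Put $N=\Lambda/\lambda_1$ and $L=C_0\log(N+2)$, where $C_0$ is a sufficiently large constant.

**Lemma 10.** *There is a constant $C_1$ with the following property. Let $m<M$ and $N^{-1/2}\le\epsilon\le1$, and suppose*
$$\sum_{\ell\le m}h_\ell(\epsilon)\ge C_1L^3.\tag{5}$$
*Then for each fixed $\theta$ there is a test that plays one arm at fidelities at most $m$. If the arm's mean satisfies $|\mu-\theta|\le10\epsilon$, then, outside an event of probability at most $(N+2)^{-3}$:*

- *it answers "above" if $\mu\ge\theta+\epsilon$, and "below" if $\mu\le\theta-\epsilon$;*
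- *it makes at most $\Gamma$ plays, where $\Gamma$ is a random variable with $\mathbb E\Gamma\le CL^5/\epsilon^2$.*

*Proof.* Apply Lemma 9 to each bias $B_\ell=\zeta_\ell b_\ell$, and put $v_\ell=p_\ell\epsilon^2/r_\ell^2\le1$. Since $3\log(2/h_\ell)\le3\log(18N)\le L$,
$$\epsilon^2/9\le h_\ell\le Lv_\ell,\qquad T_\ell(q_\ell-d)\le18Lp_\ell d^2/r_\ell^2\quad(d\ge r_\ell).\tag{6}$$
By (5), we can choose a set $S$ of fidelities for which $V=\sum_{\ell\in S}v_\ell$ lies in $[C_1L^2,C_1L^2+1]$.

*The statistic.* For $\ell\in S$, consider $n_\ell=\lceil r_\ell^{-2}\rceil$ outcomes, each transformed to $\sigma_\ell(X-\theta)$. Their average is $\sigma_\ell B_\ell+a+\xi$. Here $a=\sigma_\ell(\mu-\theta)$, and $\xi$ is a centred Gaussian with standard deviation in $[r_\ell/\sqrt2,r_\ell]$. Let $\chi_\ell$ indicate that the average exceeds $q_\ell$. Let $\pi_\ell(a)$ be its expectation over bias and noise.

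For $|a|\le10\epsilon$, the variable $\sigma_\ell B_\ell$ has mass at least $p_\ell/2$ within $12r_\ell$ of $q_\ell-a$. Together with (6), this gives
$$\pi_\ell'(a)\ge cp_\ell/r_\ell,\qquad\pi_\ell(a)\le\mathbb E\,T_\ell(q_\ell-10r_\ell-|\xi|)\le CLp_\ell.$$
The test answers "above" exactly when
$$\sum_{\ell\in S}\sigma_\ell\frac{\epsilon}{r_\ell}\big(\chi_\ell-\pi_\ell(0)\big)>0.$$
The summands are independent and bounded by one, with total variance at most $CLV$. The mean of the sum is at least $cV$ when $\mu\ge\theta+\epsilon$, and at most $-cV$ when $\mu\le\theta-\epsilon$. By Bernstein's inequality, the error probability is at most $e^{-cV/L}$. This is at most $e^{-L}$ for large $C_1$.

*Early stopping.* Take the outcomes one at a time. If the running average after $i$ plays is at most $q_\ell-2\sqrt{2L/i}$, stop and record $\chi_\ell=0$.

By (6), $|S|\le CL^3N$, and $n_\ell\le2N$. So, except with probability $CL^3N^2e^{-L}$, every running average is within $\sqrt{2L/i}$ of its conditional mean. On this event early stopping changes no $\chi_\ell$. For large $C_0$, the two failure probabilities total at most $(N+2)^{-3}$.

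*The cost.* Put $d_\ell=q_\ell-\sigma_\ell B_\ell\le2$. On the same event, if $d_\ell\ge20r_\ell$, sampling stops within $\lceil72L/d_\ell^2\rceil$ plays. It always stops within $2/r_\ell^2$ plays. We may therefore take
$$\Gamma=CL\sum_{\ell\in S}\max(r_\ell,d_\ell)^{-2}.$$
Split the range of $\max(r_\ell,d_\ell)$ into $O(L)$ dyadic intervals. By (6), each contributes at most $CLp_\ell/r_\ell^2$ to $\mathbb E\max(r_\ell,d_\ell)^{-2}$. Thus $\mathbb E\Gamma\le CL^3V/\epsilon^2\le CL^5/\epsilon^2$. $\square$

*Proof of Theorem 2.* Let $m$ minimise $\epsilon_*=\omega_m+\sqrt{K\lambda_m/\Lambda}$, and put $\epsilon_0=64C_1L^3\epsilon_*$. If $\epsilon_0>1$, the bound $R\le\Lambda$ suffices. Otherwise $K\le N$ and $\epsilon_0\ge N^{-1/2}$. The strategy runs phases $\epsilon=1,\frac12,\frac14,\dots$ while $\epsilon\ge\epsilon_0$. We first show how a phase estimates each surviving arm to within $C_2L\epsilon$.

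Suppose $m<M$. By Prékopa's theorem, $-\log(1-h_\ell(\cdot))$ is convex. It is nonnegative and vanishes at zero, so $h_\ell$ is nondecreasing on $[0,\infty)$. Since $\epsilon_*>\omega_m$,
$$\sum_{\ell\le m}-\log(1-h_\ell(\epsilon))\ge\frac\epsilon{\epsilon_*}\sum_{\ell\le m}h_\ell(\epsilon_*)\ge2C_1L^3 .$$
Hence either (5) holds or some $h_\ell(\epsilon)>\frac12$. By monotonicity, the phases satisfying (5) come first.

*Phases satisfying (5).* Inductively, the previous estimate has error at most $4\epsilon$; the initial estimate is $0$. Run Lemma 10 at every $\theta\in\epsilon\mathbb Z$ within $6\epsilon$ of that estimate. The new estimate is the largest $\theta$ answering "above", or the old estimate if there is none. If the tests are correct, it lies in $(\mu-2\epsilon,\mu+\epsilon)$, which continues the induction.

The tested points depend on the biases. However, until a test fails, they belong to the deterministic set of at most 21 grid points within $10\epsilon$ of $\mu$. Give each arm, phase and grid point its own noise. Then sum the failure probabilities and the variables $\Gamma$ over this deterministic set.

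*The other phases.* Take $\ell$ with $h_\ell(\epsilon)>\frac12$, and let $f$ be the density of its bias. As $f$ is unimodal, its total variation distance from its shift by $\epsilon$ is at most $\epsilon\|f\|_\infty$. This distance is at least $h_\ell(\epsilon)$, so the bias has standard deviation at most $2\epsilon$. Average $\epsilon^{-2}$ plays at fidelity $\ell$ and subtract the known mean of the bias. The error is at most $C_2L\epsilon$, except with probability $Ce^{-L}$. If $m=M$, use this estimate with $\ell=M$ in every phase.

*Elimination.* After each phase, discard the arms whose estimates trail the highest by more than $2C_2L\epsilon$. After the last phase, play a survivor at fidelity $1$. Stop if a play is unaffordable, which leaves at most $\lambda_m$ unused.

The total failure probability is at most $C/N$. If nothing fails, an optimal arm survives, the arms played in phase $\epsilon$ have gap $O(L\epsilon)$, and the final arm has gap $O(L\epsilon_0)$. Using $K\lambda_m\le\Lambda\epsilon_*^2$,
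$$\mathbb ER\lesssim\lambda_m+\frac\Lambda N+\sum_\epsilon L\epsilon\cdot\frac{K\lambda_mL^5}{\epsilon^2}+\Lambda L\epsilon_0\lesssim L^4\Lambda\epsilon_*.\qquad\square$$

## B Lower Bounds

We use one pair of mean vectors throughout. Under $P$, arm $1$ has mean $\epsilon/2$ and every other arm has mean $0$. Under $Q$, the mean of one arm $k\ne1$ is raised to $\epsilon\le1$. Then $R=\frac\epsilon2(\Lambda-\Lambda_1)$ under $P$, and $R\ge\frac\epsilon2\Lambda_1$ under $Q$. With TV denoting total variation between the laws of the history,
$$\max(\mathbb E_PR,\mathbb E_QR)\ge\frac{\epsilon\Lambda}4\big(1-{\rm TV}(P,Q)\big).\tag{7}$$
We also use ${\rm TV}\le\sqrt{2H^2}$, the bound $2H^2\le{\rm KL}$, and the subadditivity of $H^2$ over products.

### B.1 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Put $\epsilon_*=\mathcal R(\omega)/\Lambda$ and $\epsilon=\epsilon_*/8$. Let $p$ be the number of fidelities with $\sqrt{K\lambda_\ell/\Lambda}<\epsilon_*/2$. If $p\ge1$, then $\omega_p>\epsilon_*/2$. In particular $p<M$.

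Draw the biases from $F$, and choose $k\ne1$ with $\mathbb E_P\Lambda_k\le2\Lambda/K$. Let $P'$ be the auxiliary law in which arm $k$ is shifted by $\epsilon$ only at the fidelities above $p$. Conditioning on the biases and using the chain rule,
$${\rm KL}(P,P')\le\frac{\epsilon^2}2\cdot\frac{2\Lambda}{K\lambda_{p+1}}\le\frac{4\epsilon^2}{\epsilon_*^2}=\frac1{16}.$$
So ${\rm TV}(P,P')\le\frac14$.

The laws $P'$ and $Q$ differ only in the distribution of the first $p$ fidelity means of arm $k$. By data processing,
$${\rm TV}(P',Q)\le\Big(2\sum_{\ell\le p}h_\ell(\epsilon)\Big)^{1/2}\le\frac14.$$
Now (7) gives regret at least $\epsilon\Lambda/8=\mathcal R(\omega)/64$.

For the worst case, replace $\omega$ by $\zeta$ and set all biases to zero under $P$. If $p\ge1$ then $\epsilon<\zeta_p$. So $P'$ is itself an admissible instance with $\mu_k=\epsilon$, and we take $Q=P'$. $\square$

*Proof of Corollary 4.* Let $f$ be the density of $F_\beta$, and let $0<t\le\frac14$. The set $\{|x|>1-2t\}$ has mass $O(t^\beta)$ under both $f$ and $f(\cdot-t)$. Elsewhere,
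$$\big|\sqrt{f(x)}-\sqrt{f(x-t)}\big|\lesssim t(1-|x|)^{(\beta-3)/2}.$$
Since $\beta<2$, it follows that
$$H^2(f,f(\cdot-t))\lesssim t^\beta+t^2\int_{2t}^1y^{\beta-3}dy\lesssim t^\beta .$$
The final bound is trivial for $t>\frac14$. Thus $h_\ell(t)\lesssim(t/\zeta_\ell)^\beta$ and $\omega_m\gtrsim\bar\zeta_m$. Theorems 1 and 3 give the first claim.

Under (1), the partial sums of $\zeta_\ell^{-2}$ at least double at each step. Hence $\zeta_\ell^{-2}\le2^{1-(m-\ell)}\zeta_m^{-2}$ for $\ell\le m<M$, and so $\bar\zeta_m\asymp\zeta_m$. Apply the first claim to the sub-ladder, with fidelity $M$ added if necessary. Removing fidelities cannot decrease $\mathcal R(\zeta)$, so the second claim follows. $\square$

### B.2 Proof of Theorem 5

Reveal in advance $n_m$ samples of arm $2$ at every fidelity $m$. The averages of these samples are independent and sufficient for $\mu_2$. We claim that the $m$th average has Fisher information
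$$I_m\le\min\big(n_m,\ C\sqrt{n_m}/\zeta_m\big).\tag{8}$$
The first bound holds because convolution does not increase Fisher information. It implies the second unless $\tau:=n_m^{-1/2}\le\zeta:=\zeta_m$.

In that case, let $\phi$ and $\bar\Phi$ be the standard normal density and tail. The centred average has a symmetric density $f$. For $y\ge0$ and $t=(y-\zeta)/\tau$,
$$f(y)=\frac{\bar\Phi(t)-\bar\Phi(t+2\zeta/\tau)}{2\zeta}\ge\frac{\bar\Phi(t)}{4\zeta},\qquad|f'(y)|\le\frac{\phi(t)}{2\zeta\tau}.$$
The lower bound on $f$ uses $\bar\Phi(t+2\zeta/\tau)\le\bar\Phi(1)<\frac14$ when $t\le0$, and $\bar\Phi(t+2)\le e^{-2}\bar\Phi(t)$ when $t\ge0$. Therefore $I_m\le\frac2{\zeta\tau}\int\phi^2/\bar\Phi$. The integral is finite, which proves (8).

Split the fidelities at $\Lambda^{1/3}<M$. By the Cauchy–Schwarz inequality and $\sum_mmn_m\le A\Lambda$,
$$\sum_mI_m\le C\sum_{m\le\Lambda^{1/3}}\sqrt{mn_m}+\sum_{m>\Lambda^{1/3}}n_m\lesssim A\Lambda^{2/3}.$$
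A shift by $\epsilon$ has $H^2\le\frac{\epsilon^2}8\sum_mI_m$. Taking $\epsilon=c\Lambda^{-1/3}/\sqrt A$ makes ${\rm TV}(P,Q)\le\frac12$, and (7) gives the lower bound.

Now consider MF-UCB. For any tuning there are constants $a_m\ge0$ that describe its fidelity rule. At time $t$ it uses the lowest fidelity $m$ at which the chosen arm has at most $a_m\log t$ plays, or the top fidelity if there is none.

Let $q$ be the highest fidelity played on any run within the capital. Reaching $q$ requires at least $\max(1,a_m\log2)$ plays at each lower fidelity in use. Hence
$$\sum_{m<q}\lambda_m\max(1,a_m\log2)\le\Lambda,$$
where the sum is over the fidelities in use. Since $t\le\Lambda$, valid caps are $n_m=\lfloor1+a_m\log\Lambda\rfloor$ for these fidelities, $n_q=\lfloor\Lambda/\lambda_q\rfloor$, and zero elsewhere. Their total cost is at most $(2+\log_2\Lambda)\Lambda$. $\square$

### B.3 Proof of Theorem 6

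*The problem.* For small $\Delta>0$, put
$$g=\Delta^{2-\beta}\int_{2\Delta}^1s^{\beta-3}ds\ \ge1,\qquad\Lambda=g^{3/2}/\Delta^2,\qquad M=\lceil\Lambda\rceil+1.$$
Take $K=2$, $\lambda_M=g$, and $\lambda_m=\zeta_m=1$ for $m<M$.

The worst-case part of Theorem 1, with the algorithm's parameter set to $1$, gives
$$R^*_{\rm wc}\lesssim\sqrt{g\Lambda}=g^{5/4}/\Delta.$$
Under $F_\beta$, using a new cheap fidelity at every play produces independent, unbiased, sub-Gaussian rewards. The MOSS algorithm has regret $O(\sqrt n)$ over $n$ plays of such a two-armed bandit [15, Theorem 9.1]. Hence
$$R^*_{F_\beta}\lesssim\sqrt\Lambda=g^{3/4}/\Delta.$$

We will show that every strategy satisfies
$$R_{F_\beta}\gtrsim g/\Delta\qquad\text{or}\qquad R_{\rm wc}\gtrsim\Lambda\Delta=g^{3/2}/\Delta.\tag{9}$$
One of the two ratios is then at least $cg^{1/4}$. For $\beta=2$ we have $g\asymp\log\Lambda$. For $\beta>2$ we have $g\asymp\Delta^{2-\beta}$ and $\Lambda\asymp\Delta^{-(3\beta-2)/2}$. So (9) implies the theorem.

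*The two environments.* Under $P$, let $(\mu_1,\mu_2)=(\Delta,0)$ and draw the biases from $F_\beta$. For $\ell<M$ put $s_\ell=1+b_{2,\ell}$, and call $\ell$ *extreme* if $s_\ell\le2\Delta$.

To define $Q$, use the same draw. Set $\mu_2=2\Delta$, and give arm $2$ the mean $\max(b_{2,\ell},2\Delta-1)$ at each fidelity $\ell<M$. Every resulting instance respects the bias bounds. Only fidelity $M$ and the extreme fidelities of arm $2$ have changed, each by at most $2\Delta$.

Let $T_\ell$ count the plays of arm $2$ at fidelity $\ell$, and put
$$V=\Delta^2\Big(T_M+\sum_{\ell\text{ extreme}}T_\ell\Big).$$

*The cost of finding an extreme fidelity.* We claim that
$$\mathbb E_P\min(1,V)\lesssim\Delta^2\,\mathbb E_P\Lambda_2/g.\tag{10}$$
Fix $\ell<M$ and condition on all the other biases. Let $P_s$ be the law of the history given $s_\ell=s$, and put $Y=\min(1,\Delta^2T_\ell)$. Since $0\le Y\le1$,
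$$\sqrt{\mathbb E_sY}\le\sqrt{\mathbb E_{s'}Y}+\sqrt{2H^2(P_s,P_{s'})}.$$
Moreover $2H^2(P_s,P_{s'})\le{\rm KL}(P_{s'},P_s)=\frac12(s-s')^2\,\mathbb E_{s'}T_\ell$. So, for $0\le s\le2\Delta\le s'$,
$$\mathbb E_sY\le\big(2\Delta^2+(s-s')^2\big)\mathbb E_{s'}T_\ell\le2s'^2\,\mathbb E_{s'}T_\ell .$$

Average over $s$, conditionally on $\ell$ being extreme. Then divide by $2s'^2$ and integrate over $s'\in[2\Delta,1]$ against the density $\frac\beta2s'^{\beta-1}$ of $s_\ell$. This gives
$$\mathbb ET_\ell\ge\frac\beta4\,g\,\Delta^{\beta-2}\,\mathbb E[Y\mid\ell\text{ extreme}].$$
A fidelity is extreme with probability $(2\Delta)^\beta/2$. Hence
$$\mathbb E\big[Y\mathbf 1\{\ell\text{ extreme}\}\big]\lesssim\Delta^2\,\mathbb ET_\ell/g.$$
Remove the conditioning, sum over $\ell<M$, and add $\Delta^2\mathbb ET_M$. The function $\min(1,\cdot)$ is subadditive and $\Lambda_2=gT_M+\sum_{\ell<M}T_\ell$, so (10) follows.

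*Change of measure.* Suppose $\mathbb E_PR\le c_1g/\Delta$ for a small constant $c_1$; otherwise (9) already holds. Then
$$\mathbb E_P\Lambda_2\le\mathbb E_P(\Lambda-\Lambda_1)\le c_1g/\Delta^2\le c_1\Lambda.$$
By (10) and Markov's inequality, the event $E=\{V\le1,\ \Lambda_1\ge\Lambda/2\}$ has $P(E)\ge\frac12$.

View $P$ and $Q$ as joint laws of the original bias draw and the history. Let $d_t$ be the change in the mean of the pair played at time $t$, and let $\xi_t$ be the noise of that play under $P$. Then
$$\frac{dP}{dQ}=\exp\Big(-\sum_td_t\xi_t-\frac12\sum_td_t^2\Big)\exp\Big(\sum_td_t^2\Big).$$
The first factor has $P$-expectation one, because the number of plays is bounded. On $E$ we have $\sum_td_t^2\le4V\le4$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le P(E)^2\le Q(E)\,\mathbb E_P\Big[\mathbf 1_E\frac{dP}{dQ}\Big]\le e^4Q(E).$$
Under $Q$, the regret on $E$ is at least $\Lambda\Delta/2$. Since $Q$ is a mixture of admissible instances, $R_{\rm wc}\ge\Lambda\Delta/(8e^4)$. This proves (9). $\square$
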